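# Normalized acceleration: the price of unknown scales in convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the oracle complexity of high-dimensional convex optimization when an adversary hides the scale of each coordinate within a factor $\Delta$. Against the max-norm scaling adversary, the optimal error on smooth functions after $T$ queries is $1/T^2+\Delta^2/T^3$. Thus the accelerated rate of the correctly normalized problem is attainable without normalizing, at a cost of lower order. We give matching upper and lower bounds for every $p$-norm adversary with $p\ge2$ and every degree of Hölder smoothness.

## 1 Introduction

Guarantees for first-order methods are stated in a norm, and a norm presupposes a unit for every coordinate. For linear models the units can be read off the data. Ross, Mineiro and Langford [2013] showed that this can be done during learning. They introduced a *scaling adversary*, who chooses the units and keeps them secret, and bounded the regret against it in terms of ratios of scales.

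Their learner inspects each feature vector before predicting. A general-purpose optimizer has no such preview. It commits to a point and only then sees a gradient, so it may discover that a coordinate is sensitive only by stepping too far along it. In high dimension there can be a new such coordinate at every step. This is especially dangerous for accelerated methods, which carry their mistakes forward as momentum.

We ask how much hidden units cost an optimizer that sees only function values and gradients, and whether it can still accelerate.

### 1.1 Hidden Scales

Suppose $f$ is convex with minimizer $u$, and its curvature along coordinate $i$ is at most $L_i$. Up to logarithms, accelerated mirror descent [Nemirovski and Nesterov, 1985] has error

$$\frac{\big(\sum_i\sqrt{L_i}\,|u_i|\big)^2}{T^2}\ \text{ if the $L_i$ are known,}\qquad \frac{\|u\|_1^2\max_iL_i}{T^2}\ \text{ if only their maximum is used.}$$

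When the $\sqrt{L_i}$ range over a factor $\Delta$, the second bound can be $\Delta^2$ times the first.

For linear prediction with a preview of the features, the dependence on scale ratios has been removed or made logarithmic [Orabona et al., 2015, Kotłowski, 2017, Kempka et al., 2019, Mhammedi and Koolen, 2020]. Without the preview, AdaGrad [Duchi et al., 2011] and its accelerated versions [Ene et al., 2021] pay an $\ell_\infty$ diameter times a sum over all coordinates. Multidimensional backtracking [Kunstner et al., 2023] matches gradient descent with the best diagonal preconditioner up to a factor $\sqrt{2d}$ in dimension $d$, and Gao et al. [2024] match it asymptotically. Neither guarantee is accelerated. For quadratics a good scaling can be computed [Jambulapati et al., 2023]. Related questions concern unknown scalar parameters [Carmon and Hinder, 2024] and a mismatch between known geometries [Loginov et al., 2026].

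The closest positive results are regret bounds in which the range of the gradients enters additively. These include second-order bounds for experts [Cesa-Bianchi et al., 2007, Chen et al., 2021] and the unconstrained bounds of Cutkosky and Mhammedi [2024]. Our upper bound for nonsmooth problems is of this kind, and we claim little novelty for it. The usual route from regret to acceleration [Cutkosky, 2019] turns such an additive term into $\Delta^2/T^2$, which is no better than ignoring the scales.

### 1.2 Contributions

Theorem 1 gives the minimax error for every $p$-norm adversary with $2\le p\le\infty$, every Hölder exponent and every $\Delta$. Its four corners are below, with logarithms omitted and errors capped at 1.

| Adversary | Functions | Scales known | Scales ignored | Optimal with hidden scales |
|---|---|---|---|---|
| $p=\infty$ | smooth | $1/T^2$ | $\Delta^2/T^2$ | $1/T^2+\Delta^2/T^3$ |
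| $p=\infty$ | nonsmooth | $1/\sqrt T$ | $\Delta/\sqrt T$ | $1/\sqrt T+\Delta/T$ |
| $p=2$ | smooth | $1/T^2$ | $\Delta^2/T^2$ | $\Delta^2/T^2$ |
| $p=2$ | nonsmooth | $1/\sqrt T$ | $\Delta/\sqrt T$ | $\Delta/\sqrt T$ |

At every degree of smoothness, and up to logarithms, hidden scales cost nothing exactly when $\Delta\le T^{1/2-1/p}$. The Euclidean case is the only one in which no adaptation is possible.

The upper bounds come from one algorithm, which stores $O(d)$ numbers and is not told $\Delta$, the smoothness or the optimal value. The main idea is that a failed accelerated step produces a vector that is provably short in the hidden dual norm, although the algorithm cannot evaluate that norm. Learning the scales from these vectors alone limits the number of failures.

The lower bounds hold for randomized algorithms that may query anywhere. They also determine the minimax regret without a preview of the features.

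## 2 Notation

The index $i$ ranges over the $d$ coordinates. Products, quotients and powers of vectors are elementwise. The exponents $p,p'$ lie in $[2,\infty]$ and have conjugates $q,q'$. For a positive vector $s$, the norm $\|sw\|_q$ has dual $\|g/s\|_p$.

For $\nu\in[0,1]$, a convex $f:\mathbb R^d\to\mathbb R$ is *$(L,\nu)$-smooth* in a norm if

$$\|g-g'\|_*\le L\|x-x'\|^\nu\quad\text{for all }x,x'\text{ and }g\in\partial f(x),\ g'\in\partial f(x'),$$

with $0^0=1$. The case $\nu=0$ is Lipschitz optimization and $\nu=1$ is smooth optimization. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a fixed power of $\ln(2dT)$.

## 3 The algorithm

Fix a horizon $N\ge2$ and a finite $p$, and put $\eta=1/(dN)$ and $\Lambda=2+\ln(1+dN)$. For $\lambda>0$ and a vector $V\ge0$ define

$$r_V(w)=\lambda\|w\|_q^q+3\sum_i\sqrt{V_i}\,\psi(w_i),\qquad \psi(a)=(|a|+\eta)\big(1+\ln(1+|a|/\eta)\big).$$

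The second term is an entropic regularizer as in Orabona [2013], with AdaGrad weights. It restrains coordinates already seen to be sensitive. The first term limits the damage from sensitive coordinates not yet seen. Adding a power of $|w|$ for this purpose follows Cutkosky and Mhammedi [2024].

The simplest use of $r_V$ is to follow the regularized leader.

---

**Algorithm 1** NRL($N,p,\lambda$)

1. Initially $V=0$.
2. For $t=1,\dots,N$:
   - (a) Play $w_t=\arg\min_w\ \sum_{j<t}\langle g_j,w\rangle+r_V(w)$ and observe $g_t$.
   - (b) $V\leftarrow V+g_t^2$.

---

Our main algorithm is NAL (Normalized Accelerated Level method). It is written for a minimizer with $\|u\|_q\le1$. Given a bound $\|u\|_q\le R$, run it on $w\mapsto f(Rw)$ and multiply the output by $R$.

---

**Algorithm 2** NAL($N,p$)

1. Set $\lambda=N/8$, $\alpha=2/N$ and $y=0$. Query $0$, obtaining a subgradient $g$, and set $G=\|g\|_p$.
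2. Repeat $\lceil3\log_2N\rceil$ times: halve $G$, then run Phase twice.
3. Output $y$.

**Phase**

1. Initially $\ell=f(y)-G$, $V=0$, $Q=\mathbb R^d$, $z=0$.
2. While $f(y)>\ell+G/2$, and at most $2N$ times:
   - (a) Query $x=(1-\alpha)y+\alpha z$, obtaining $g$. Let $H=\{w:f(x)+\langle g,w-x\rangle\le\ell\}$. End the phase if $Q\cap H$ is empty.
   - (b) Let $z'=\arg\min_{Q\cap H}r_V$. Query $x'=(1-\alpha)y+\alpha z'$, obtaining $g'$. Let $I=\langle g'-g,z'-z\rangle$.
   - (c) *Descent step.* If $I\le G/4$, set $y\leftarrow x'$.
   - (d) *Scaling step.* Otherwise:
     - i. $h=(g'-g)/I$ and $V\leftarrow V+h^2$.
     - ii. $z\leftarrow\arg\min_{Q\cap H}r_V$.
     - iii. $Q\leftarrow\{w:\langle\theta,w-z\rangle\ge0\}$, with $\theta\in\partial r_V(z)$ chosen so that this set contains the old $Q\cap H$.

---

The optimality condition in step 2.(d).ii provides $\theta$. Each subproblem minimizes a separable convex function under at most two linear constraints, so its dual has at most two variables. We count oracle queries and assume that subproblems are solved exactly.

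Steps 2.(a) and 2.(b) are those of Lan's [2015] accelerated level method, and the aggregation of constraints is from Ben-Tal and Nemirovski [2005]. The scaling step is the new part. It updates $V$ only after a failure, using a gradient difference divided by the size of that failure.

## 4 The Scaling Adversary Setting

We use the diagonal adversary of Ross et al. [2013], whose matrix $S$ is $\operatorname{diag}(s^{-2})$ here, with gradient feedback only.

1. The adversary secretly fixes $s\in[1,\Delta]^d$ and a convex $f$. The function is $(1,\nu)$-smooth in the norm $\|sw\|_q$ and has a minimizer $u$ with $\|su\|_q\le1$.
2. The learner queries $T$ points of $\mathbb R^d$, receiving the value and a subgradient at each.
3. The learner outputs a point $\hat x$.

Thus $\Delta$ measures how wrong the learner's initial units may be. Let $\mathrm{Err}(T)$ be the minimax value of $\mathbb Ef(\hat x)-f(u)$ over randomized learners.

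**Theorem 1.** *Let $p\in[2,\infty]$, $\nu\in[0,1]$, $\Delta\ge1$, $T\ge2$ and*

$$\mathcal E=\frac1{T^{(1+3\nu)/2}}+\frac{\Delta^{1+\nu}}{T^{\nu+(1+\nu)/q}}.$$

*In every dimension, $\mathrm{Err}(T)\le\min\{1,\tilde O(\mathcal E)\}$. Conversely,*

$$\mathrm{Err}(T)\ge c\min\{1,\ \mathcal E/(\ln T)^{2\nu}\},$$

*provided $d\ge CT$ when $p=\infty$, and $d\ge(CT)^{p/2}$ when $p<\infty$.*

Some condition on $d$ is necessary, since the center of gravity method reaches error $\varepsilon$ in $O(d\ln(2\Delta/\varepsilon))$ queries [Nemirovski and Yudin, 1983]. For $p=2$ and $p=\infty$, the two cases emphasized by Ross et al., the query complexity is therefore determined in every dimension. For example, for smooth functions, $p=\infty$ and $\varepsilon<c$, it is

$$\min\big\{d,\ \varepsilon^{-1/2}+(\Delta^2/\varepsilon)^{1/3}\big\}$$

up to logarithms.

## 5 Analysis

We first study the regularizer, then the online case, then acceleration, and finally lower bounds. The upper bounds involve two norms: the *raw* norm $\|w\|_q$ used by the algorithm, with $p$ finite, and an arbitrary *hidden* norm $\|sw\|_{q'}$. Proofs are in the appendix.

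### 5.1 The Regularizer

The first lemma shows that the movement detected by a vector $h$ is paid for by adding $h^2$ to $V$, apart from a remainder of degree $p$ in $h$.

**Lemma 1.** *For all $w,z,h\in\mathbb R^d$ and $\theta\in\partial r_V(z)$,*

$$|\langle h,w-z\rangle|\le r_{V+h^2}(w)-r_V(z)-\langle\theta,w-z\rangle+\lambda\big(11p\|h\|_p/\lambda\big)^p.$$

The second shows that the comparator pays for these additions mainly in the hidden norm.

**Lemma 2.** *Let $V=\sum_{t=1}^Nh_t^2$, where $\|h_t/s\|_{p'}\le A$ and $\|h_t\|_p\le B$. If $\|u\|_q\le1$, then*

$$r_V(u)\le\lambda+3\Lambda A\|su\|_{q'}\sqrt N+3B.$$

### 5.2 Online Case

**Theorem 2.** *Suppose $\|g_t/s\|_{p'}\le1$ and $\|g_t\|_p\le B$ for all $t$. With $N=T$ and $\lambda=11pBT^{1/p}$, NRL satisfies, for every $u$ with $\|u\|_q\le1$,*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le3\Lambda\|su\|_{q'}\sqrt T+24pBT^{1/p}.$$

Consider the online game with hidden $s\in[1,\Delta]^d$, gradients $\|g_t/s\|_p\le1$ and comparators $\|su\|_q\le1$. Theorem 2 gives regret $\tilde O(\sqrt T+\Delta T^{1/p})$, where exponents above $\Lambda$ are handled as in appendix A.3.

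Averaging the iterates of an online learner gives an optimizer. So Theorem 1 with $\nu=0$ shows that in high dimension the minimax regret is at least $c\min\{T,\sqrt T+\Delta T^{1/p}\}$. Polynomial dependence on $\Delta$ is therefore unavoidable once the preview of the features is withdrawn.

### 5.3 Accelerated Case

The algorithm cannot evaluate the hidden norm. It can evaluate the inner product of a change in gradient with a change in position, which is the same in all units. A standard cocoercivity inequality connects the two.

**Lemma 3.** *If $f$ is $(L,\nu)$-smooth in any norm, then the vector $h$ of every scaling step satisfies $\|h\|_*^{1+\nu}\le32L/(N^\nu G)$.*

Each scaling step has $\langle h,z'-z\rangle=1$, so by Lemma 1 it raises $\min_Qr_V$ by a constant on average. By Lemmas 2 and 3 it raises $r_V(u)$ by less. This cannot continue while $u\in Q$.

**Lemma 4.** *Let $f$ be $(L,\nu)$-smooth in $\|sw\|_{q'}$ and $(L_0,\nu)$-smooth in $\|w\|_q$. Let $\|u\|_q\le1$ and*

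$$\varepsilon_N=\frac{32}{N^\nu}\max\left\{L\left(\frac{24\Lambda\|su\|_{q'}}{\sqrt N}\right)^{1+\nu},\ L_0\left(\frac{88p}{N^{1/q}}\right)^{1+\nu}\right\}.$$

*A phase never increases $f(y)$. If it starts with $\varepsilon_N\le G\le f(y)-f(u)$, it decreases $f(y)$ by at least $G/2$.*

**Theorem 3.** *Let $f$ have a minimizer $u$ with $\|u\|_q\le R$. NAL makes $O(N\ln N)$ queries, and its output satisfies*

$$f(y)-f(u)\le C\left[\frac{L\,(\Lambda\|su\|_{q'})^{1+\nu}}{N^{(1+3\nu)/2}}+\frac{L_0\,(pR)^{1+\nu}}{N^{\nu+(1+\nu)/q}}\right].$$

*This holds simultaneously for all $s,q',\nu,L,L_0$ such that $f$ is $(L,\nu)$-smooth in $\|sw\|_{q'}$ and $(L_0,\nu)$-smooth in $\|w\|_q$.*

The first term is the classical rate in the best units. The constants of the unnormalized problem appear only in the second, which decays faster whenever $p>2$. For the example of section 1.1 this gives the following.

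**Corollary 1.** *Let $f$ be convex and twice continuously differentiable, with $\partial_{ii}f\le L_i$ and a minimizer satisfying $\|u\|_1\le R$. Given only $R$ and $T$, NAL with $p=\Lambda$ attains in $T$ queries the error*

$$\tilde O\left(\frac{\big(\sum_i\sqrt{L_i}|u_i|\big)^2}{T^2}+\frac{R^2\max_iL_i}{T^3}\right).$$

*The first numerator may be replaced by $u^\top Du$ for any positive diagonal $D$ with $\nabla^2f\preceq D$ everywhere.*

The method can also be made exactly scale invariant. Suppose $g^0=\nabla f(0)$ has no zero entry and a unit-free bound $K\ge\sum_i\sqrt{L_i}|u_i|$ is given. Run NAL in the variables $g^0_iw_i$, which do not depend on the units. Since $|g_i^0|\le K\sqrt{L_i}$, we may take $R=K^2$, and the error is

$$\tilde O\left(\frac{K^2}{T^2}\Big(1+\frac{\max_i\Delta_i^2}{T}\Big)\right),\qquad\Delta_i=\frac{K\sqrt{L_i}}{|g_i^0|}.$$

As in Theorem 2 of Ross et al., $\Delta_i$ compares the scale of a coordinate with its first observed value. There $\Delta_i^2$ multiplies the leading term, whereas here its effect vanishes as $T$ grows.

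### 5.4 Lower Bounds

The hard functions reward the learner for increasing coordinates, but most directions of increase run into steep walls. The walls are supported on coordinates of scale $\Delta$, so their steepness costs the adversary little. Making progress requires finding coordinates without walls.

As in Nemirovski and Yudin [1983] and Guzmán and Nemirovski [2015], the walls form a locally smoothed maximum of shifted linear functions. We include each candidate wall by an independent coin flip. A query then uncovers only a constant number of new walls in expectation, wherever it is placed. This gives a direct proof against randomized learners, in appendix B.

## 6 Summary

We determined the cost of hidden units for first-order convex optimization, up to logarithms, for all $p\ge2$ and all degrees of smoothness. For $p>2$ the cost is of lower order, and one algorithm attains the accelerated rate of the best scaling without knowing it. For $p=2$ and high dimension, ignoring the scales is already optimal. The accelerated bounds use exact values and gradients, and we have not settled the corresponding question for noisy gradients.

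## Appendix A: Upper bounds

### A.1 The regularizer and regret

**Proof of Lemma 1.** It suffices to prove the inequality for one coordinate and sum, so let all quantities be scalars. Write $D_q$ and $D_\psi$ for the Bregman divergences of $|\cdot|^q$ and $\psi$ at $w$ from $z$, using the subgradients that make up $\theta$. Then

$$r_{V+h^2}(w)-r_V(z)-\theta(w-z)=\lambda D_q+3\sqrt V D_\psi+3\big(\sqrt{V+h^2}-\sqrt V\big)\psi(w),\tag{1}$$

and all three terms are nonnegative.

*Case $|w|\ge|z|/2$.* Put $b=|w|+\eta$. Then $\psi(w)\ge b$, and $|w-z|=3tb$ for some $t\in[0,1]$. The function $\psi$ has second derivative $1/(|a|+\eta)$ at $a\ne0$ and a convex kink at $0$. Hence $D_\psi\ge(w-z)^2/(4b)\ge t^2b$. By Cauchy–Schwarz,

$$\sqrt{V+h^2}\ge\sqrt{1-t^2}\sqrt V+t|h|\ge(1-t^2)\sqrt V+t|h|.$$

The last two terms of (1) therefore sum to at least $3bt|h|=|h||w-z|$.

*Case $|w|<|z|/2$.* The divergence $D_q$ is at least its value at $w=z/2$, which is $(2^{-q}-1+q/2)|z|^q$. The coefficient is convex in $q$, vanishes at $q=1$, and has slope $(1-\ln2)/2>1/7$ there. Since $q-1\ge1/p$, we get $D_q\ge|z|^q/(7p)$. Using $ab\le a^p+b^q$,

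$$|h||w-z|\le\tfrac32|h||z|\le\frac\lambda{7p}\left[\Big(\frac{11p|h|}\lambda\Big)^p+|z|^q\right]\le\lambda\Big(\frac{11p|h|}\lambda\Big)^p+\lambda D_q.\qquad\square$$

**Proof of Lemma 2.** We have $\psi(0)=\eta$ and $\psi'\le\Lambda$ on $(0,1]$, so $\psi(u_i)\le\eta+\Lambda|u_i|$. Next, $\eta\sum_i\sqrt{V_i}\le\eta d\sqrt NB\le B$. Finally, Hölder's inequality and the triangle inequality in $\ell_{p'/2}$ give

$$\sum_i|u_i|\sqrt{V_i}\le\|su\|_{q'}\,\Big\|\sum_th_t^2/s^2\Big\|_{p'/2}^{1/2}\le\|su\|_{q'}A\sqrt N.\qquad\square$$

**Proof of Theorem 2.** Let $\Phi_t$ be the minimum value in step 2.(a) after $t$ gradients. It is attained at $w_{t+1}$, and $\Phi_0=0$. Apply Lemma 1 with $z=w_t$, $w=w_{t+1}$, $h=g_t$ and $\theta=-\sum_{j<t}g_j$. The remainder is at most $\lambda/T$, so

$$\Phi_t-\Phi_{t-1}\ge\langle g_t,w_t\rangle-\lambda/T.$$

Also $\Phi_T\le\sum_t\langle g_t,u\rangle+r_V(u)$ for the final $V$. The regret is thus at most $r_V(u)+\lambda$, and Lemma 2 completes the proof. $\square$

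### A.2 Acceleration

**Proof of Lemma 3.** Let $b=\|g'-g\|_*$ and choose a unit vector $v$ with $\langle g'-g,v\rangle=b$. For $t>0$, convexity and smoothness give

$$f(x')+\langle g',x+tv-x'\rangle\le f(x+tv)\le f(x)+t\langle g,v\rangle+Lt^{1+\nu}.$$

We have $f(x)-f(x')\le\langle g,x-x'\rangle$ and $x'-x=\alpha(z'-z)$. Hence $tb\le\alpha I+Lt^{1+\nu}$. Taking $t=2\alpha I/b$ yields $b^{1+\nu}\le4L(\alpha I)^\nu$. Since $I>G/4$,

$$\|h\|_*^{1+\nu}\le4L\alpha^\nu/I\le32L/(N^\nu G).\qquad\square$$

**Proof of Lemma 4.** *Descent steps.* The affine minorant $w\mapsto f(x)+\langle g,w-x\rangle$ is at most $f(y)$ at $y$ and at most $\ell$ at $z'$. So

$$f(x')\le f(x)+\langle g',x'-x\rangle=f(x)+\langle g,x'-x\rangle+\alpha I\le(1-\alpha)f(y)+\alpha\ell+\alpha I.$$

In a descent step $I\le G/4$ and $f(y)-\ell>G/2$, so $f(y)$ falls by at least $\alpha G/4=G/(2N)$. Scaling steps leave $y$ unchanged. This proves the first claim, and shows that $N$ descent steps suffice for the second.

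*Scaling steps.* Assume $\varepsilon_N\le G\le f(y)-f(u)$ at the start. Then $f(u)\le\ell$, so $u$ belongs to every $H$ and every $Q$. In particular $Q\cap H$ is never empty. It remains to show that there are fewer than $N$ scaling steps.

Between iterations, $z$ minimizes $r_V$ on $Q$. Let $\Phi=r_V(z)$, which is initially zero and changes only in scaling steps. In such a step, let $z,V,Q$ denote the old values and let $w$ minimize $r_{V+h^2}$ on $Q\cap H$. The new potential is $\Phi'=r_{V+h^2}(w)$.

By optimality there are $\theta\in\partial r_V(z)$ and $\theta'\in\partial r_V(z')$ with $\langle\theta,w-z\rangle\ge0$ and $\langle\theta',w-z'\rangle\ge0$. Moreover $r_V(z')\ge\Phi$, because $z'\in Q$. Applying Lemma 1 at both $z$ and $z'$ gives

$$1=\langle h,z'-z\rangle\le|\langle h,w-z\rangle|+|\langle h,w-z'\rangle|\le2(\Phi'-\Phi)+2\lambda\big(11p\|h\|_p/\lambda\big)^p.\tag{2}$$

Lemma 3, applied in each of the two norms, and $G\ge\varepsilon_N$ give

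$$\|su\|_{q'}\,\|h/s\|_{p'}\le\frac{\sqrt N}{24\Lambda},\qquad\|h\|_p\le\frac{N^{1/q}}{88p}.$$

With $\lambda=N/8$, the last term of (2) is at most $2\lambda/N=1/4$. Thus $\Phi'-\Phi\ge3/8$. After $N$ scaling steps, $u\in Q$ and Lemma 2 would give

$$\frac{3N}8\le\Phi\le r_V(u)\le\frac N8+\frac N8+\frac{3N}{176},$$

which is false. $\square$

**Proof of Theorem 3.** Replacing $f$ by $f(R\,\cdot)$ replaces $u,s,L_0$ by $u/R,\ Rs,\ R^{1+\nu}L_0$. So assume $R=1$. Let $G_0$ be the initial value of $G$. Convexity gives $f(0)-f(u)\le G_0$, and $0\in\partial f(u)$ gives $G_0\le L_0$.

We claim that after $k$ repetitions $f(y)-f(u)\le\max\{2^{-k}G_0,2\varepsilon_N\}$. In repetition $k$ we have $G=2^{-k}G_0$. If $G<\varepsilon_N$, the gap is already at most $2\varepsilon_N$ by induction, and it cannot grow. Otherwise the gap is at most $2G$, and by Lemma 4 two phases bring it to at most $G$.

At the end $2^{-k}G_0\le L_0N^{-3}\le\varepsilon_N$, so the gap is at most $2\varepsilon_N$. Each phase makes at most $4N$ queries. $\square$

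### A.3 The upper bound of Theorem 1, and Corollary 1

The output $0$ has error at most 1, which also covers bounded $T$. Otherwise choose $N$ of order $T/\ln T$. Since $s\in[1,\Delta]^d$, Theorem 3 applies with $q'=q$, $L=R=1$ and $L_0=\Delta^{1+\nu}$. This proves the bound when $p\le\Lambda$.

If $p>\Lambda$, run the algorithm with raw exponent $\bar p=\Lambda$ and its conjugate $\bar q$. Because $d^{1/\Lambda}$ and $N^{1/\Lambda}$ are at most 3,

$$\|w\|_{\bar q}\le\|w\|_q\le3\|w\|_{\bar q},\qquad\|g\|_{\bar p}\le3\|g\|_p,\qquad N^{-1/\bar q}\le3N^{-1/q}.$$

So only constants change. The same substitution applies to Theorem 2.

For Corollary 1, positive semidefiniteness gives $|\partial_{ij}f|\le\sqrt{L_iL_j}$. Hence $f$ is $(1,1)$-smooth in the norm $\sum_i\sqrt{L_i}|w_i|$ and $(\max_iL_i,1)$-smooth in $\ell_1$. If $\nabla^2f\preceq D$, it is also $(1,1)$-smooth in $\|D^{1/2}w\|_2$. Apply Theorem 3 with the substitution above. $\square$

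## Appendix B: The lower bound of Theorem 1

Let $n$ be a power of two with $128(T+1)\le n<256(T+1)$. We construct random functions and bound the expected error of an arbitrary deterministic learner, counting only realizations that are legal for the adversary. Averaging over the learner's random seed then covers randomized learners. Unused coordinates can be added freely.

### B.1 Random walls

Let $\mathcal A$ be a finite set of vectors and let $m\ge n$ be an integer. Declare each pair $(a,k)\in\mathcal A\times\{1,\dots,m\}$ *present* independently with probability $1/|\mathcal A|$. Let $P$ be the set of present pairs. By Chebyshev's inequality, $|P|\le2m$ except with probability $1/m$.

The *height* of $(a,k)$ at $x$ is $\langle a,x\rangle-k$. Let $\tau(x)$ be the maximum of zero and the heights of the present pairs. With $\gamma=1+1/\ln(2m)$, define

$$W(x)=\max\Big\{\sum_{(a,k)\in P}\pi_{a,k}(\langle a,x\rangle-k)-\tfrac14\|\pi\|_\gamma^2\ :\ \pi\in\mathbb R^P_{\ge0},\ \|\pi\|_1\le1\Big\}.$$

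This function is convex, and $\tau-\frac14\le W\le\tau$. The maximizer $\pi$ is unique, and $\nabla W=\sum\pi_{a,k}\,a$. We need two further properties.

*Locality.* The partial derivatives of the penalty lie in $[0,\frac12]$. So $\pi$ vanishes on pairs more than $\frac12$ below the highest present pair, since otherwise moving mass to that pair would increase the objective.

*Smoothness.* For $1<\gamma\le2$, the function $\frac12\|\cdot\|_\gamma^2$ is $(\gamma-1)$-strongly convex in $\ell_\gamma$ [Ball et al., 1994]. If $|P|\le2m$, then $\|\pi\|_1\le3\|\pi\|_\gamma$. The maximizer is then $(C\ln m)$-Lipschitz in the heights, from $\ell_\infty$ to $\ell_1$. So if $\|a\|_*\le A$ for all present pairs, then $\|\nabla W\|_*\le A$ and $\nabla W$ is $(CA^2\ln m)$-Lipschitz.

**Lemma 5.** *Consider a deterministic learner that makes $T$ queries to $W$ and outputs $\hat x$. It can be simulated by adaptively examining whether pairs are present, so that:*

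1. *at most $2|\mathcal A|(T+1)$ pairs are examined in expectation;*
2. *for each $a$, the pairs $(a,k)$ are examined in increasing order of $k$;*
3. *every $a$ with $\langle a,\hat x\rangle>\tau(\hat x)+m$ is exhausted, meaning that all its $m$ pairs have been examined.*

**Proof.** Treat $\hat x$ as one more query. At each query, go through the unexamined pairs in decreasing order of height until one is present or none remain. Then also examine the unexamined pairs at most $\frac12$ below the one found.

Now every pair whose height is at least that of the highest present pair minus $\frac12$ has been examined. By locality this determines the oracle's answer. It also gives claim 3, and the order of examination gives claim 2.

Unexamined pairs remain independent, so the first stage examines at most $|\mathcal A|$ pairs in expectation. The second examines at most one pair for each $a$, because the heights belonging to one $a$ differ by integers. $\square$

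### B.2 From walls to an error bound

Each instance below specifies a nonrandom convex function $U$ and nonrandom numbers $A,B,\rho$. Call a realization *legal* if $|P|\le2m$ and, in a norm allowed to the adversary:

- $\|a\|_*\le A$ for all present pairs;
- $\|\nabla U\|_*\le B$ and $\nabla U$ is $(B^2/m)$-Lipschitz;
- some $u$ with $\|u\|\le\rho$ has $(W+U)(u)\le0$.

We will show that, with probability at least $\frac12$, the realization is legal and $(W+U)(\hat x)\ge m$.

To turn this into an error bound, let $f=\chi(W+U)$. Here $\chi(t)$ equals $0$ for $t\le0$, equals $t^2/(2m)$ on $[0,m]$, and equals $t-m/2$ for $t\ge m$. Then $f$ is convex and nonnegative, and its oracle can be computed from that of $W$. On the event above, $f(u)=0$ and $f(\hat x)\ge m/2$.

For a legal realization, gradients of $f$ at points a distance $t$ apart differ by at most

$$\min\{2A,CA^2t\ln m\}+\min\{2B,B^2t/m\}+(A+B)\min\{1,(A+B)t/m\}.$$

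Since $\min\{1,x\}\le x^\nu$, the function $f$ is $(L,\nu)$-smooth with

$$L=C\big(A^{1+\nu}(\ln m)^\nu+B^{1+\nu}m^{-\nu}\big).$$

The adversary may therefore use $f(\rho x)/(L\rho^{1+\nu})$, which gives

$$\mathrm{Err}(T)\ge\frac{m}{4L\rho^{1+\nu}}\ge c\min\left\{\frac m{(A\rho)^{1+\nu}(\ln m)^\nu},\ \Big(\frac m{B\rho}\Big)^{1+\nu}\right\}.\tag{3}$$

It suffices to obtain each of the two terms of $\mathcal E$ from a separate instance.

### B.3 The second term, $p<\infty$

Let $m=n$, $M=\lceil(8n)^{p/2-1}\rceil$ and $d=8nM$. Let $\mathcal A$ consist of the vectors $\mathbf 1_J/M$ for all sets $J$ of $M$ coordinates. With $a$ uniform on $\mathcal A$, put

$$U(x)=\mathbb E_a\,\varphi(\langle a,x\rangle)-2n,\qquad
\varphi(t)=\begin{cases}8n-t&t\le0,\\(16n-t)^2/(32n)&0\le t\le16n,\\0&t\ge16n.\end{cases}$$

*The comparator.* Suppose $|P|\le2n$. The union $S$ of the supports of the present pairs then has at most $d/4$ elements. Let $s=\Delta$ on $S$ and $s=1$ elsewhere, and let $u=16n\mathbf 1_{S^c}$. Then $W(u)\le\tau(u)=0$. By convexity of $\varphi$,

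$$\mathbb E_a\varphi(\langle a,u\rangle)\le\frac1d\sum_i\varphi(u_i)\le2n.$$

So $(W+U)(u)\le0$.

*The learner.* By Lemma 5, the expected fraction of exhausted vectors is at most $2(T+1)/n\le1/64$. Except with probability $1/32$, at least half of the vectors thus have $\langle a,\hat x\rangle\le\tau+n$, where $\tau=\tau(\hat x)\ge0$. The function $\varphi$ is nonnegative and nonincreasing, and $\varphi(t)\ge8n-t$. Hence

$$(W+U)(\hat x)\ge\tau-\tfrac14+\tfrac12(7n-\tau)-2n\ge n.$$

*The constants.* We may take $A=M^{-1/q}/\Delta$ and $\rho=16nd^{1/q}$. The variance bound for sampling without replacement gives, for every $z$,

$$\mathbb E_a\langle a,z\rangle^2\le\Big(\frac1d\sum_iz_i\Big)^2+\frac{\|z\|_2^2}{Md}\le2d^{-2/q}\|sz\|_q^2.$$

The last step uses $q\le2$, $s\ge1$ and $Md\ge d^{2/q}$, which follows from $d\ge(8n)^{p/2}$. Since $|\varphi'|\le1$ and $\varphi'$ is $(1/n)$-Lipschitz, we may take $B=\sqrt2\,d^{-1/q}$.

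Thus $B\rho\le Cm$ and $A\rho\le Cn^{1+1/q}/\Delta$, and (3) gives

$$\mathrm{Err}(T)\ge c\min\left\{1,\ \frac{\Delta^{1+\nu}}{n^{\nu+(1+\nu)/q}(\ln n)^\nu}\right\}.$$

### B.4 The second term, $p=\infty$

Let $d=n$ and let $\mathcal A$ be the standard basis $e_1,\dots,e_n$. Let $m$ be the largest integer with $(1-1/n)^m\ge3/n$. Then $n\le m\le n\ln n$ and $(1-1/n)^m\le4/n$. Put

$$U(x)=3m-\frac1n\sum_ix_i.$$

*The comparator.* Call a coordinate *free* if none of its pairs is present. A free coordinate $j$ exists except with probability $(1-3/n)^n<1/20$. Let $s=1$ on free coordinates and $s=\Delta$ elsewhere. The point $u=3mn\,e_j$ has $(W+U)(u)\le0$.

*The learner.* By Lemma 5, the expected number of coordinates with at least $n$ examined pairs is at most $2(T+1)$. When the $n$-th pair of a coordinate is examined, its remaining $m-n$ pairs are still unexamined. They are all absent with conditional probability $(1-1/n)^{m-n}\le16/n$. So the probability that some free coordinate is exhausted is at most $32(T+1)/n\le1/4$.

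Otherwise $\hat x_i\le\tau(\hat x)+m$ for every $i$. For free coordinates this follows from Lemma 5, and for the others from the definition of $\tau$. Consequently $(W+U)(\hat x)\ge2m-\frac14\ge m$. The total failure probability is at most $1/20+1/4+1/m<1/2$.

*The constants.* We may take $A=1/\Delta$, $B=1/n$ and $\rho=3mn$. Then (3) gives

$$\mathrm{Err}(T)\ge c\min\left\{1,\ \frac{\Delta^{1+\nu}}{n^{1+2\nu}(\ln n)^{2\nu}}\right\}.$$

### B.5 The first term

This is the classical rate for known scales [Guzmán and Nemirovski, 2015, Diakonikolas and Guzmán, 2020]. We derive it in our model for completeness.

Take the function of B.3 with $M=1$ and $d=8n$. The comparator and learner arguments there hold for any $M$. Let $Z$ be a $d\times d$ Hadamard matrix, substitute $x=d^{-1/p}Zw$, and use the norm $\|w\|_q$, so that $s=\mathbf 1$.

Hölder's inequality gives $\|x\|_\infty\le\|w\|_q$, so we may take $A=B=1$. The preimage $w$ of $u$ satisfies

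$$\|w\|_q\le d^{1/q-1/2}\|w\|_2=\|u\|_2\le16n\sqrt{8n}=:\rho.$$

Now (3) gives $\mathrm{Err}(T)\ge c\,n^{-(1+3\nu)/2}(\ln n)^{-\nu}$ for every $p\in[2,\infty]$. Since $n=\Theta(T)$, this completes the proof of Theorem 1. $\square$
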